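\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{{\rm trace}}
\newcommand{\gd}{\operatorname{gd}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\MSE}{{\rm MSE}^\lambda_{{\rm testing}|X}}

\begin{document}

\title{\textbf{Overfitting in singular polynomial ridge regression: the exact exponent of the generalization error}}
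\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when, and by how much, ridge regression on the standardized powers $\xi,\dots,\xi^p$ of a random input overfits a sample of size $N$. One explicit formula gives the exponent of the noise term in the generalization error, jointly in the degree $p=O(N)$ and the regularization strength $\lambda$. For a uniform input and fixed $\lambda$, that term is $N^{-(4/\pi)\arctan(e^{-p/N})+o(1)}$, although the effective dimension is only $O(\log^2N)$. For $\lambda=1/N$, it passes from zero to infinity at $p=N\log(1+\sqrt2)$. For ordinary least squares, the classical value $\sigma^2p/N$ is correct up to degree $\sqrt{N\log N/2}$, and divergence begins at degree $\sqrt{N\log N}$. These constants are sharp. The results hold for every positive Lipschitz input density on $[-1,1]$, which enters only through its smaller endpoint value.
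\end{abstract}

\section{Introduction}

Ridge regression~\cite{HK} is the usual remedy for a linear model whose covariates are too many or nearly collinear. The powers $\xi,\xi^2,\dots,\xi^p$ of one random variable are the usual example of both defects. Grigoryeva and Ortega~\cite{GO} computed the testing error of the ridge estimator conditionally on the training covariates, with homoscedastic residuals and without an underlying linear model. They proposed their formula as a means of choosing the number of covariates. Evaluating it numerically for the standardized powers of a uniform variable, they saw the error turn upwards at a degree close to half the sample size $N$. Since the formula depends on the random design, it does not say where overfitting sets in as $N$ grows, or how severe it becomes.

The general theory of ridge regression does not say so either. It measures the effect of noise of variance $\sigma^2$ by $\sigma^2/N$ times an effective dimension, under assumptions of bounded leverage or concentration~\cite{CDV,HKZ,CM}. In the model of~\cite{GO}, with $\lambda$ fixed and $p$ proportional to $N$, the effective dimension is $O(\log^2N)$. We show that the resulting prediction is wrong by a power of $N$.

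Our main result gives the correct value. For a uniform input on $[-1,1]$, the noise adds $\sigma^2V$ to the testing error, where, on the logarithmic scale,
\begin{equation}\label{intro}
V\approx\frac1N\left[\min\Big\{p,\log\frac N\lambda\Big\}+\exp\left(p\,\gd\Big(\frac pN\Big)\,\Theta\Big(\frac1p\log\frac N\lambda\Big)\right)\right].
\end{equation}
Here $\gd(c)=\arcsin(\tanh c)$ is the Gudermannian function, and $\Theta$ is the inverse of an explicit elliptic integral. The formula includes $\lambda=0$ and the singular case $p>N$. It locates, with sharp constants, the boundary between vanishing and diverging noise terms for all $p=O(N)$ and $0\le\lambda\le1$.

The closest earlier results concern $\lambda=0$. Newey~\cite{Newey} obtained the standard rate of power series estimators when $p^3/N\to0$. The condition was relaxed to $p^2\log N\lesssim N$ in~\cite{CDL}; see also~\cite{BCCK}. In the other direction, Xu and Zhang~\cite{XZ} proved that uniform random sampling is severely ill conditioned when $p\asymp N^\tau$ with $\tau>1/2$. Those results identify the critical power of $N$, but not the critical degree. For equispaced points, Coppersmith and Rivlin~\cite{CR} found the largest possible growth of a polynomial between the nodes, up to constants in the exponent. Kuijlaars~\cite{Kuijlaars} found the constant when $p$ is proportional to $N$, using the constrained equilibrium measure of Rakhmanov~\cite{Rakhmanov}. With regularization, Adcock and Shadrin~\cite{AS} proved that an order of $p\log(1/\epsilon)$ equispaced points suffices for a polynomial frame truncated at level $\epsilon$. We know of no earlier sharp exponent for the regularized problem, even on a grid.

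The proof has two parts. A partial fraction identity replaces the random sample by a geometric grid at negligible cost. On that grid the values of a polynomial are the coefficients of a rational function, which reduces the problem to Green potentials in a half plane. The first step refines the device of moving zeros onto sample points used in~\cite{APS}. The extremal polynomials in the second come from reciprocals of Blaschke products, as in Newman's work on M\"untz polynomials~\cite{Newman}.

Section~\ref{setup} describes the model and defines the exponent. Section~\ref{results} states the results and specializes them in three examples. The proofs are collected in the appendices in Section~\ref{appendices}.

\medskip
\noindent{\bf Notation and conventions:} The degree $p\ge1$ and the strength $\lambda$ depend on $N$, and limits are taken as $N\to\infty$. The symbols $o_{\rm P}$ and $O_{\rm P}$ refer to the training sample. Positive constants $c,C$ may change from line to line. They may depend on the input density and on the constants in the hypotheses, but not on $N$. We write $a\asymp b$ when $cb\le a\le Cb$. The space of real polynomials of degree at most $p$ is $\mathbb P_p$. The supremum norms on $[-1,1]$ and on the unit circle $\T$ are $\|\cdot\|_\infty$ and $\|\cdot\|_\T$. The norm of $L^2(\T)$ uses normalized arc length.

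\medskip
\noindent{\bf Glossary of symbols.}

\noindent $g$ is the input density, and $n=2N\min\{g(-1),g(1)\}$. For a uniform input, $n=N$.

\noindent $L=\log(N/\lambda)$, with $L=\infty$ when $\lambda=0$, and $d=\min\{p,L\}$.

\noindent $\cE=p\gd(p/n)\Theta(L/p)$ is the overfitting exponent.

\noindent $\cM=\max\{\log d,\cE\}$ and $s=\cE+\log N$.

\section{Polynomial ridge regression and the overfitting exponent}\label{setup}

\subsection{The setup}

We observe $N$ independent copies $(\xi_k,y_k)$ of a pair $(\xi,y)$ that satisfies the following hypothesis.

\medskip
\noindent{\bf (A1)} {\it The input $\xi$ has a strictly positive Lipschitz density $g$ on $[-1,1]$. The response is $y=f(\xi)+\varepsilon$, where $\E[f(\xi)]=0$, $\E[f(\xi)^2]<\infty$, $\E[\varepsilon|\xi]=0$, and $\Var(\varepsilon|\xi)=\sigma^2>0$.}
\medskip

\noindent As in~\cite[Section 3.4]{GO}, the covariates are
\[
\x=\big((\xi^i-\E[\xi^i])/\sigma_i\big)_{i=1,\dots,p},\qquad \sigma_i^2=\Var(\xi^i).
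\]
We have $\sigma_i^2\asymp1/i$, because $\E[\xi^{2i}]\asymp1/i$ and $|\E[\xi^i]|\le C/i$. Let $\Sigma_\x$ be the covariance matrix of $\x$.

Let $X$ be the $p\times N$ matrix of training covariates, $Y$ the row of responses, and $A_N$ the orthogonal projection of $\mathbb R^N$ onto the vectors with zero sum. The ridge estimator is
\[
\widehat B_\lambda=R_\lambda XA_NY^\top,\qquad R_\lambda=(XA_NX^\top+\lambda N\mathbb I_p)^{-1}.
\]
We also set $Z_\lambda=\mathbb I_p-\lambda NR_\lambda$. If $\lambda=0$ we require $p<N$, so that $R_0$ exists almost surely.

\subsection{The testing error and its noise term}

Given $X$, the estimator has covariance $\sigma^2Z_\lambda R_\lambda$; denote its conditional mean by $\overline B_\lambda$. For an independent testing pair $(\xi,y)$, it follows that
\begin{equation}\label{mse}
\MSE:=\E_X\big[(y-\widehat B_\lambda^\top\x)^2\big]
=\sigma^2+\E_X\big[(f(\xi)-\overline B_\lambda^\top\x)^2\big]+\sigma^2V,
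\end{equation}
where
\[
V=\tr(\Sigma_\x Z_\lambda R_\lambda).
\]
This is the form that~\cite[Theorem 3.3]{GO} takes in our setting. The {\it noise term} $V$ does not depend on $f$. It is nonincreasing in $\lambda$, as one sees by diagonalizing $XA_NX^\top$. We also use
\[
T=\tr(\Sigma_\x R_\lambda),\qquad \Lambda=N\,\big\|\Sigma_\x^{1/2}R_\lambda\Sigma_\x^{1/2}\big\|_{\rm op}.
\]
Then $V\le T$ and $\Lambda\le NT$. The number $\Lambda$ is the largest ratio between the variance of a polynomial and its penalized sample variance.

\subsection{The exponent}

For $0\le\theta\le1$ define
\begin{equation}\label{ell}
\ell(\theta)=\int_0^\pi\frac{\theta\,d\varphi}{1+\sqrt{1+\theta\cos\varphi}},
\qquad\text{so that}\qquad
\ell'(\theta)=\frac12\int_0^\pi\frac{d\varphi}{\sqrt{1+\theta\cos\varphi}}\ge\frac\pi2 .
\end{equation}
The function $\ell$ increases from $0$ to $\ell(1)=2\log(1+\sqrt2)$. Let $\Theta$ be its inverse on $[0,\ell(1)]$, and put $\Theta=1$ on $[\ell(1),\infty]$. Thus $\Theta$ is Lipschitz with constant $2/\pi$, and $\Theta(t)\sim2t/\pi$ as $t\to0$.

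With $n$, $L$, and $d$ as in the glossary, the {\it overfitting exponent} is
\begin{equation}\label{exponent}
\cE=p\,\gd(p/n)\,\Theta(L/p).
\end{equation}
When $p=O(N)$ it satisfies $\cE\asymp pd/N$.

\section{Evaluation of the generalization error}\label{results}

\subsection{The noise term and the total testing error}

We work in the following range of parameters.

\medskip
\noindent{\bf (A2)} {\it $p=O(N)$, $0\le\lambda\le1$, and $d\le N^{1-\zeta}$ for some fixed $\zeta\in(0,1)$.}
\medskip

\noindent The last condition fails only when the degree is nearly linear in $N$ and, at the same time, $\lambda$ is nearly exponentially small.

\begin{theorem}\label{main}
Under {\bf (A1)} and {\bf (A2)},
\begin{align}
\log(1+NV)&=\max\{\log d,\cE\}+o_{\rm P}(\cE+\log N),\label{mainV}\\
\log\Lambda&=\cE+o_{\rm P}(\cE+\log N).\label{mainLambda}
\end{align}
\end{theorem}

The remaining term in~\eqref{mse} is controlled by the penalized approximation error
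\[
\mathcal A=\min_{B\in\mathbb R^p}\big\{\E[(f(\xi)-B^\top\x)^2]+\lambda\|B\|^2\big\}.
\]
The minimum is attained at the population ridge coefficient $B_\lambda$.

\begin{theorem}\label{total}
Under {\bf (A1)} and {\bf (A2)},
\begin{equation}\label{sandwich}
\sigma^2V\le\MSE-\sigma^2\le\sigma^2V+(1+\Lambda)\,O_{\rm P}(\mathcal A).
\end{equation}
Consequently, if $\mathcal A\le N^{-1+o(1)}$ or if $\cE/\log N\to\infty$, then
\begin{equation}\label{totalexp}
\log\Big(1+N\big(\MSE-\sigma^2\big)\Big)=\max\{\log d,\cE\}+o_{\rm P}(\cE+\log N).
\end{equation}
\end{theorem}

The threshold for overfitting is the curve $\cE=\log N$. For this statement no restriction on $d$ is needed.

\begin{corollary}\label{threshold}
Assume {\bf (A1)}, $p=O(N)$, and $0\le\lambda\le1$.
\begin{description}
\item[(i)] If $\limsup\cE/\log N<1$, then $V\to0$ in probability.
\item[(ii)] If $\liminf\cE/\log N>1$, then $V\to\infty$ in probability, and the testing error diverges for every $f$.
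\end{description}
\end{corollary}

\begin{remark}\label{dimension}\normalfont
The effective dimension $\tr(\Sigma_\x(\Sigma_\x+\lambda\mathbb I_p)^{-1})$ is at most $Cd\log N$; see Appendix~\ref{last}. It therefore accounts only for the first summand in~\eqref{intro}. The second is a boundary effect. When $\cE=O(\log N)$, the proof shows that it comes from testing inputs within $(\log N)^2/N$ of $\pm1$.
\end{remark}

\subsection{Examples}

\noindent$\blacktriangleright$ {\bf Example A. Ordinary least squares.} For $\lambda=0$ and $p\le N^{1-\zeta}$ we have $\cE\sim p^2/n$.

\begin{corollary}\label{ols}
Assume {\bf (A1)}, $\lambda=0$, and $p\le N^{1-\zeta}$.
\begin{description}
\item[(i)] If $\limsup p^2/(n\log N)<1/2$, then $NV/p\to1$ in probability.
\item[(ii)] If $\liminf p^2/(n\log N)\ge1/2$, then $\log(NV)=(1+o_{\rm P}(1))\,p^2/n$.
\end{description}
\end{corollary}

There are thus two distinct thresholds. The classical formula for the variance holds up to degree $\sqrt{n\log N/2}$. If $p^2\sim\tau n\log N$ with $\tau>1/2$, then $V=N^{\tau-1+o_{\rm P}(1)}$, and divergence starts at $\tau=1$. For Lipschitz $f$, Jackson's theorem gives $\mathcal A=O(p^{-2})$, so the whole excess testing error has this same exponent. $\blacktriangleleft$

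\medskip
\noindent$\blacktriangleright$ {\bf Example B. Degree proportional to the sample size.} Let $p/n\to c\in(0,\infty)$ and $\lambda=N^{-b+o(1)}\le1$, with $b\ge0$. Theorem~\ref{main} gives
\[
V=N^{-1+\frac2\pi(1+b)\gd(c)+o_{\rm P}(1)}.
\]
For fixed $\lambda$, as in the experiments of~\cite{GO}, this reads
\[
V=N^{-\frac4\pi\arctan(e^{-c})+o_{\rm P}(1)}.
\]
The rate of decay is about $N^{-0.69}$ at $c=1/2$, $N^{-0.45}$ at $c=1$, and $N^{-0.17}$ at $c=2$. The exponent is analytic in $c$, with no peak at the interpolation threshold $p=N$.

For $b>0$, the noise term passes from zero to infinity at
\[
c=\log\cot\frac{\pi b}{4(1+b)}.
\]
The target in~\cite{GO} is $f(\xi)=e^\xi-\E[e^\xi]$, and its Taylor polynomial shows that $\mathcal A=O(\lambda+1/N)$. Hence~\eqref{totalexp} applies when $b\ge1$. In particular, for a uniform input and $\lambda=1/N$, the testing error tends to $\sigma^2$ if $c<\log(1+\sqrt2)$ and to infinity if $c>\log(1+\sqrt2)$. $\blacktriangleleft$

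\medskip
\noindent$\blacktriangleright$ {\bf Example C. Very weak regularization.} If $\log N\ll\log(1/\lambda)\ll p\ll N$, the threshold is
\[
p\log(1/\lambda)=\frac\pi2\,n\log N.
\]
As $\lambda$ decreases further, $\Theta$ connects this curve with the threshold of Example A. The penalty ceases to affect $\cE$ exactly when $\lambda\le N(1+\sqrt2)^{-2p}$. $\blacktriangleleft$

\begin{remark}\normalfont
We do not treat $p/N\to\infty$, nor the factors hidden in the error term of~\eqref{mainV}. When $\mathcal A$ is polynomially larger than $1/N$ and $\cE=O(\log N)$, as happens for fixed $\lambda$, we determine the exponent of the noise term but have only the bounds~\eqref{sandwich} for the total error.
\end{remark}

\section{Appendices}\label{appendices}

We use the maximum principle for subharmonic functions and other elementary potential theory as found in~\cite{Ransford}. We also use three classical inequalities for $P\in\mathbb P_k$, $k\ge1$. Bernstein's inequality gives $|P(z)|\le C^k\|P\|_\infty$ for $|z|\le2$. Markov's inequality gives $\|P'\|_\infty\le k^2\|P\|_\infty$. The standard bounds on Legendre polynomials~\cite[Chapter VII]{Szego} give
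\begin{equation}\label{christoffel}
P(x)^2\le C\min\Big\{k^2,\frac{k}{\sqrt{1-x^2}}\Big\}\int_{-1}^1P^2,\qquad -1\le x\le1 .
\end{equation}

Until Step 4 of Appendix~\ref{proofmain} we assume {\bf (A1)} and {\bf (A2)}, except that we allow $0\le\lambda\le\sqrt N$. Then
\[
L\ge\tfrac12\log N,\qquad pd\le CNs,\qquad s=O(L),\qquad s=O(N^{1-\zeta}).
\]
Bounds involving $e^L$ are void when $\lambda=0$. After reflecting $\xi$ if necessary, $g(1)\le g(-1)$, so that $n=2g(1)N$. We write $a\lessapprox b$ when $a\le e^{o(s)}b$, where the $o(s)$ is deterministic and uniform in the polynomials and points involved. Powers of $s$ are absorbed by this notation.

\subsection{The random sample and a geometric grid}

Fix $\eta\in(0,1/5)$ such that $s^{1+3\eta}\le N$ for large $N$. Put
\[
x_k=e^{-2k/n}\quad(k\ge0),\qquad K=\lceil s^{1+\eta}\rceil,\qquad \delta_0=1-x_K\asymp K/N.
\]
The {\it grid} consists of the points $\pm x_k$. The {\it interior} is the set $\cF=\{x:1-|x|\ge\delta_0/2\}$. We shall compare the measures
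\[
m_X=\sum_{k=1}^N\delta_{\xi_k},\qquad m_\circ=\sum_{k\ge0}x_k\,(\delta_{x_k}+\delta_{-x_k}).
\]

Partition $[-1,1]$ into equal {\it blocks} of length $w\asymp s^{1+\eta/4}/N$. Partition each block into $4\kappa$ equal {\it cells}, where $\kappa=\lceil s/\sqrt{\log s}\rceil$. Call a measure {\it regular} if every block has mass at most $s^2$ and contains at least $2\kappa$ cells of mass at least one.

The measure $N\,dx$ is regular for large $N$. So is $m_\circ$, since $x_k=(x_k-x_{k+1})/(1-e^{-2/n})$ shows that it gives an interval $J$ the mass $(1+o(1))n|J|/2+O(1)$.

\begin{lemma}\label{sample}
With probability tending to one, the following hold with $D=Cs^{1-\eta}$.
\begin{description}
\item[(i)] The measure $m_X$ is regular.
\item[(ii)] The points $\pm x_k$, $0\le k<K$, can be paired with distinct sample points so that paired points are within $D/N$ of each other. The partners of $x_0,\dots,x_{K-1}$ are the $K$ largest sample points.
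\item[(iii)] Among the sample and grid points within $3\delta_0$ of $\pm1$, any two are at least $s^{-3}/N$ apart.
\end{description}
\end{lemma}

\noindent{\bf Proof.} A given family of $2\kappa$ cells is empty with probability at most $e^{-cNw}$. There are at most $N2^{4\kappa}$ such families contained in a single block, and $Nw\gg\kappa+\log N$. The Chernoff bound shows that a block contains more than $s^2$ points with probability at most $e^{-cs^2}$. This proves (i).

Again by the Chernoff bound, with probability tending to one the first $CK$ order statistics of $N$ uniform variables on $[0,1]$ satisfy $|NU_{(j)}-j|\le K^{2/3}$. Since $g$ is Lipschitz, the $j$-th sample point from the endpoint $\pm1$ lies at distance
\[
\frac{j}{Ng(\pm1)}+O\Big(\frac{K^{2/3}}N+\frac{K^2}{N^2}\Big)
\]
from it. Moreover $1-x_k=k/(Ng(1))+O(K^2/N^2)$. Pair $x_k$ with the $(k+1)$-th point from the right, and $-x_k$ with the $\lceil(k+1)g(-1)/g(1)\rceil$-th from the left. The choice of $\eta$ gives $K^{2/3}+K^2/N=O(s^{1-\eta})$, which proves (ii).

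The expected number of pairs that violate (iii) is $O(Ks^{-3})=o(1)$. $\blacksquare$

\medskip
From now on we work on this event. The next lemma says that all regular measures are equivalent in the interior.

\begin{lemma}\label{interior}
Let $m$ and $m'$ be regular. If $P\in\mathbb P_p$ satisfies $\int P^2dm\le1$, $\|P\|_\infty\le e^{3s}$, and $\|P\|_\T\le e^L$, then
\[
\sup_\cF P^2+\int_\cF P^2\,dm'\lessapprox1 .
\]
\end{lemma}

\noindent{\bf Proof.} Put $r=s^{1+\eta/2}/N$. We first show that
\begin{equation}\label{growth}
|P(z)|\le e^{Cs}\quad\text{if }|z-x|\le r\text{ for a real }x\text{ with }\delta:=1-|x|\ge\delta_0/4 .
\end{equation}
By symmetry take $x\ge0$. Let $\varrho=\max\{\delta,d/p\}\le1$ and $J=[1-3\varrho/2,\,1-\delta/2]$. Let $g_J$ be the Green function of $\mathbb C\setminus J$ with pole at infinity.

The ellipse $\{g_J\le\log(5/4)\}$ lies within $\varrho/4$ of $J$, hence in the disc $|z|\le1+d/p$. If $d=L$, then $|P|\le e^L(1+d/p)^p\le e^{2d}$ on that disc. If $d=p$, Bernstein's inequality gives $|P|\le e^{3s+Cd}$ there. In either case, the maximum principle between $J$ and the boundary of the ellipse yields
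\[
\log|P|\le3s+Cd\,g_J
\]
inside the ellipse. The distances from $x$ to the two ends of $J$ are at least $\delta/2$ and $\varrho/2$, and $r=o(\delta)$. Hence $g_J(z)\le Cr/\sqrt{\delta\varrho}=o(1)$, and
\[
d\,g_J(z)\le Cr\sqrt{pd/\delta}\le CrN\sqrt{s/K}\le Cs .
\]
This proves~\eqref{growth}.

Now let $I$ be a block that meets $\cF$. Since $w=o(\delta_0)$, \eqref{growth} applies at its center. Among its cells of $m$-mass at least one choose $\kappa$, no two of them adjacent. In the closure of each choose a point that minimizes $|P|$. The sum of $P^2$ over these points is at most $\int_IP^2dm$.

The points are $w/(4\kappa)$ apart. Their $j$-th Lagrange basis polynomial is therefore bounded on $I$ by
\[
\frac{(4\kappa)^{\kappa-1}}{(j-1)!\,(\kappa-j)!}\le C^\kappa=e^{o(s)} .
\]
By Hermite's contour formula on a circle of radius $r$, the interpolation error on $I$ is at most
\[
2e^{Cs}(2w/r)^\kappa\le\exp\big(Cs-cs\sqrt{\log s}\big)\le1/N.
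\]
Thus $\sup_IP^2\lessapprox\int_IP^2dm+N^{-2}$. Sum over the blocks and use $m'(I)\le s^2$. $\blacksquare$

\medskip
Near the endpoints we exchange one set of nodes for the other. Take any subfamily of the pairs in Lemma~\ref{sample}(ii). Write them as $(u_j,u_j')$, where either all the $u_j$ are sample points or all are grid points. Let $m'$ be whichever of $m_X,m_\circ$ carries the $u_j'$. Call $z\in\mathbb C$ {\it clear} if it is at least $s^{-3}/N$ away from all the $u_j$ and $u_j'$. By Lemma~\ref{sample}(iii), every atom of $m'$ is clear or is one of the $u_j'$.

\begin{lemma}\label{exchange}
Let $P\in\mathbb P_p$ satisfy $|P(u_j)|\le2$ for all $j$. Define
\[
G(z)=\prod_j\frac{z-u_j'}{z-u_j},\qquad \Pi(z)=\sum_j\frac{P(u_j)\operatorname{Res}_{u_j}G}{z-u_j},\qquad \widetilde P=PG-\Pi .
\]
Then $\widetilde P$ is a real polynomial of degree at most $\deg P$, and:
\begin{description}
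\item[(i)] $|G|+1/|G|+|\Pi|\lessapprox1$ at clear points;
\item[(ii)] $\int\Pi^2\,dm'\lessapprox1$;
\item[(iii)] $\|\widetilde P\|_\T\lessapprox1+\|P\|_\T$.
\end{description}
\end{lemma}

\noindent{\bf Proof.} The function $\Pi$ is the sum of the polar parts of $PG$, and $G(\infty)=1$. This proves the first assertion.

Let $z$ be clear. There are $O(D)$ pairs whose grid member is within $2D/N$ of $z$. For each of them, both $|z-u_j|$ and $|z-u_j'|$ lie between $s^{-3}/N$ and $3D/N$. For any other pair, with grid member $x$, the logarithm of the ratio of these distances is $O(D/(N|z-x|))$. The grid members are $c/N$ apart, so
\[
\sum_j\bigg|\log\Big|\frac{z-u_j'}{z-u_j}\Big|\bigg|\le CD\log s=o(s).
\]
The same estimate holds at $z=u_i$ if the $i$-th term is omitted. Hence $|\operatorname{Res}_{u_i}G|\lessapprox1/N$ and
\[
|\Pi(z)|^2\lessapprox\sum_j(N|z-u_j|)^{-2}.
\]
This proves (i).

The atoms of $m'$ are at least $s^{-3}/N$ away from each $u_j$. Summing over blocks gives $\int(N|x-u_j|)^{-2}dm'\le Cs^8$, which proves (ii).

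For (iii), apply (i) on the circle $|z|=1+1/N$, where $|P|\le(1+1/N)^p\|P\|_\T\le C\|P\|_\T$, and use the maximum principle. $\blacksquare$

\subsection{The extremal problem on the grid}

For $v$ in the right half plane and $x\ge0$, let $\cG(v,x)=\log|(v+x)/(v-x)|$ be the Green function. It is invariant under a common dilation of its arguments. Write $\cG\rho(v)=\int\cG(v,x)\rho(dx)$, identifying a density with its measure.

For $0\le u<1$ let
\[
I_u=[a_u,b_u],\qquad a_u=\tfrac12\big(\sqrt{1+u}-\sqrt{1-u}\big),\qquad b_u=\tfrac12\big(\sqrt{1+u}+\sqrt{1-u}\big).
\]
Equivalently, $I_u=\{x\in[0,1]:2x\sqrt{1-x^2}\ge u\}$. Define
\[
\omega_u(x)=\frac{\mathbf 1_{I_u}(x)}{\pi\sqrt{(x^2-a_u^2)(b_u^2-x^2)}},\qquad
\rho_\theta(x)=\frac12\int_0^\theta\omega_u(x)\,du=\frac1\pi\arcsin\min\Big\{1,\frac{\theta}{2x\sqrt{1-x^2}}\Big\}
\]
for $0<x<1$. The last equality uses $(x^2-a_u^2)(b_u^2-x^2)=x^2(1-x^2)-u^2/4$. As a function of $2x^2-1$, $\rho_\theta$ is Rakhmanov's constrained equilibrium density~\cite{Rakhmanov}. Here it will describe the exponents that occur in a polynomial, rather than its zeros.

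\begin{lemma}\label{potentials}
Let $0<\theta\le1$.
\begin{description}
\item[(i)] We have $\rho_\theta\le1/2$, $\int x\rho_\theta(x)dx=\theta/4$, and $\cG\rho_\theta\le\ell(\theta)/2$ on $(0,\infty)$.
\item[(ii)] If $\theta<1$, then $\rho_\theta=1/2$ on $(0,1)\setminus I_\theta$ and $\cG\rho_\theta=\ell(\theta)/2$ on $I_\theta$.
\item[(iii)] We have $\cG\omega_0\le\pi/2$ on $(0,\infty)$, and $\int2\artanh(\beta x)\,\omega_0(x)dx=\arcsin\beta$ for $0<\beta<1$.
\end{description}
\end{lemma}

\noindent{\bf Proof.} Let $0<u<1$ and abbreviate $a=a_u$, $b=b_u$. The substitution $t=x^2$ turns $2x\,\omega_u(x)dx$ into the arcsine law on $[a^2,b^2]$. Thus $\int x\,\omega_u(x)dx=1/2$, and for $v>0$,
\[
(\cG\omega_u)'(v)={\rm p.v.}\int_{a^2}^{b^2}\frac{dt}{\pi(t-v^2)\sqrt{(t-a^2)(b^2-t)}} .
\]
This equals $((a^2-v^2)(b^2-v^2))^{-1/2}$ for $v<a$, vanishes on $(a,b)$, and is negative for $v>b$. Since $\cG\omega_u(0)=0$, the maximum of $\cG\omega_u$ is attained on all of $I_u$ and equals
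\[
\int_0^{\pi/2}\frac{d\varphi}{\sqrt{b^2-a^2\sin^2\varphi}}
=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{(b+a)^2\cos^2\varphi+(b-a)^2\sin^2\varphi}}=\ell'(u).
\]
The first equality is Gauss's arithmetic-geometric mean transformation. Since the intervals $I_u$ decrease with $u$, integration over $u$ gives the statements on moments and potentials in (i) and (ii). Those on the values of $\rho_\theta$ are read off its formula.

The inequality in (iii) follows from Fatou's lemma as $u\to0$. For the identity, both sides vanish at $\beta=0$ and have derivative $(1-\beta^2)^{-1/2}$. $\blacksquare$

\begin{proposition}\label{grid}
The following statements hold on the grid.
\begin{description}
\item[(i)] If $P\in\mathbb P_p$, $\int P^2dm_\circ\le1$, and $\|P\|_\T\le e^{L/2}$, then
\[
\big|e^{-\tau/n}P(\pm e^{-2\tau/n})\big|\lessapprox e^{\cE/2}\qquad\text{for }\ {\rm Re}\,\tau\ge-\tfrac12,\ |{\rm Im}\,\tau|\le1 .
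\]
\item[(ii)] Suppose that $\cE\ge cs$. For every small fixed $\gamma>0$ and all large $N$, there is a real polynomial $P$ of degree at most $(1-\gamma)p$ such that $\int P^2dm_\circ\le1$, $\|P\|_\T\le e^{(1-\gamma/2)L/2}$, and
\[
|P(e^{-2\tau/n})|\ge e^{(1-C\gamma)\cE/2}\qquad\text{for }\ \tfrac14\le\tau\le\tfrac12 .
\]
The constant $C$ does not depend on $\gamma$.
\end{description}
\end{proposition}

\noindent{\bf Proof.} Passing to subsequences, we may assume that $L/p\to t\in[0,\infty]$. Put $\theta=\Theta(t)$. If $t>0$, then $d\asymp p$, so $p=o(N)$ and $\cE\sim\theta p^2/n$. If $t=0$, then $\cE\sim(2/\pi)L\gd(p/n)$.

For $P(x)=\sum_i\alpha_ix^i$, set
\[
z_i=e^{-(2i+1)/n},\qquad F(\tau)=e^{-\tau/n}P(e^{-2\tau/n})=\sum_i\alpha_iz_i^\tau,\qquad h(z)=\sum_i\frac{\alpha_i}{z-z_i}.
\]
On $\T$ we have $h(z)=\sum_{k\ge0}F(k)z^{-k-1}$. Hence
\begin{equation}\label{parseval}
\|h\|_{L^2(\T)}^2=\sum_{k\ge0}x_kP(x_k)^2 .
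\end{equation}
Apply the residue theorem in the unit disc cut along $[-1,0]$. For ${\rm Re}\,\tau>-1$ it gives
\begin{equation}\label{keyhole}
F(\tau)=\frac1{2\pi{\rm i}}\int_\T z^\tau h(z)\,dz+\frac{\sin\pi\tau}{\pi}\int_0^1y^\tau h(-y)\,dy .
\end{equation}
The problem is therefore to estimate $h$ on $[-1,0]$. The map $v=(1-z)/(1+z)$ takes the disc to the right half plane, $(-1,0]$ to $[1,\infty)$, and $z_i$ to
\[
v_i=\tanh\frac{2i+1}{2n}.
\]

\medskip
\noindent{\bf Part (i).} The even and odd parts of $P$ satisfy the same hypotheses. We may thus assume that all exponents $i$ have one parity, and consider only the plus sign.

Let $H$ be the outer function with $|H|=\max\{1,|h|\}$ on $\T$. Then $|H|\ge1$ in the disc, and~\eqref{parseval} gives $|H(-y)|\le\sqrt2\,(1-y^2)^{-1/2}$. Regard $\phi=\log|h/H|$ as a function of $v$. It is subharmonic away from the $v_i$, at which $h$ has at most simple poles. It is nonpositive on the imaginary axis and at infinity. By~\eqref{keyhole}, it suffices to prove that
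\begin{equation}\label{goal}
\phi(v)\le\cE/2+o(s)\qquad(v\ge1).
\end{equation}

{\it Case 1: $t\ge\ell(1)$ or $p\le\sqrt N$.} The maximum principle gives $\phi\le\sum_i\cG(\cdot,v_i)$, the sum being over the exponents of the given parity. For $v\ge1$ we get
\[
\phi(v)\le\sum_i\frac{2i+1}n\le\frac{(p+1)(p+2)}{2n},
\]
which proves~\eqref{goal}. In the remaining cases $p>\sqrt N$, and we put $\beta=v_p$.

{\it Case 2: $t=0$.} The partial sums of the $\alpha_i$ are at most $C(\log N)e^{L/2}$ in absolute value, by the bound on the Lebesgue constants of Fourier series. Summation by parts yields
\[
|h(z)|\le C(\log N)\,e^{L/2}\operatorname{dist}(z,[z_p,1])^{-2}\qquad(|z|\le1).
\]
Let $\Omega$ be the harmonic measure of the slit $[0,\beta]$ in the right half plane. Thus $\Omega(v)=(2/\pi)\,{\rm Re}\arcsin(\beta/v)$.

Fix $\gamma\in(0,1)$. As $\operatorname{dist}(v,[0,\beta])/|v|\to0$, $\Omega(v)$ tends to $1$, uniformly in $\beta$ by scaling. On the curve $\Omega=1-\gamma$ that ratio is therefore at least some $c_\gamma>0$, and so $\operatorname{dist}(z,[z_p,1])\ge c_\gamma|v|/|1+v|$. Consequently the function
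\[
\phi(v)+2\log\Big|\frac{v}{1+v}\Big|
\]
is at most $L/2+\log\log N+C_\gamma$ on that curve. It is nonpositive on the imaginary axis. The maximum principle in $\{\Omega<1-\gamma\}$, a region that contains $[1,\infty)$ for small $\gamma$, gives
\[
\phi(v)\le2\log2+\frac{(2/\pi)\arcsin\beta}{1-\gamma}\Big(\frac L2+\log\log N+C_\gamma\Big)\qquad(v\ge1).
\]
Since $\arcsin\beta\sim\gd(p/n)$ and $\gamma$ is arbitrary, \eqref{goal} follows.

{\it Case 3: $0<t<\ell(1)$.} Here $\beta\sim p/n\to0$. Work in the variable $v/\beta$. The points $v_i/\beta$ of the given parity are $c/p$ apart, and their counting measure divided by $p$ tends to $\frac12dx$ on $[0,1]$. By Lemma~\ref{potentials}(ii), the measure
\[
\nu=p\,\rho_\theta\mathbf 1_{I_\theta}\,dx+\sum_{v_i/\beta\notin I_\theta}\delta_{v_i/\beta}
\]
satisfies $\nu/p\to\rho_\theta\,dx$ weakly.

Let $\Gamma$ be the curve at a constant distance from $I_\theta$. Choose that distance in $[1/p,2/p]$ so that $\Gamma$ stays $c/p$ away from all the $v_i/\beta$. Since $|\alpha_i|\le e^{L/2}$, we have $\phi\le L/2+O(\log N)$ on $\Gamma$. The curve shrinks to $I_\theta$, so lower semicontinuity of the kernel and Lemma~\ref{potentials}(ii) give
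\[
\min_\Gamma\cG\nu\ge p\,\ell(\theta)/2-o(p)=(1-o(1))L/2 .
\]
Hence $\phi\le(1+\gamma_N)\,\cG\nu$ on $\Gamma$ for some positive $\gamma_N\to0$. Outside $\Gamma$ the difference of the two sides is subharmonic, because $\nu$ has a unit atom at every pole there. The inequality therefore holds outside $\Gamma$. For $v\ge1$ it gives
\[
\phi(v)\le(1+\gamma_N)\int2\artanh(\beta x)\,\nu(dx)=(1+o(1))\,2\beta p\,\frac\theta4=(1+o(1))\frac{\cE}2 .
\]
This proves (i).

\medskip
\noindent{\bf Part (ii).} The assumption $\cE\ge cs$ implies $p\to\infty$. Put $\beta=\tanh((1-\gamma)p/n)$, which is bounded away from $1$. Choose
\[
(q,\rho)=\big((1-2\gamma)p,\ \rho_\theta\big)\quad\text{if }t>0,\qquad
(q,\rho)=\big((1-\gamma)L,\ \tfrac1\pi\min\{\omega_0,1/\gamma\}\big)\quad\text{if }t=0 .
\]
In both cases $\rho$ is a fixed bounded density on $[0,1]$, $q\to\infty$, and $q=O(L)$. Lemma~\ref{potentials} gives
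\begin{equation}\label{choice}
q\sup_{v>0}\cG\rho(v)\le(1-\gamma+o(1))\frac L2,\qquad q\int2\artanh(\beta x)\rho(x)\,dx\ge(1-C\gamma)\frac\cE2 .
\end{equation}
For the second inequality when $t=0$, note that the truncation affects only $x\le C\gamma$ and $1-x\le C\gamma^2$. It changes the integral by $O(\gamma\beta)$.

Define $y_j$ by $q\int_0^{y_j}\rho=j$, for $1\le j\le q\int\rho$. Let $i_j$ be the largest even integer not exceeding $n\artanh(\beta y_j)$. Before rounding, consecutive values differ by at least $n\beta/(q\sup\rho)$. This exceeds $2$ for large $N$ if $t>0$, and tends to infinity if $t=0$. So the $i_j$ are distinct elements of $[0,(1-\gamma)p]$. Moreover, the points $v_{i_j}/\beta=y_j+O(1/p)$ are $c_\gamma/q$ apart, and their counting measure divided by $q$ tends to $\rho\,dx$.

By this separation, the points within a small distance $r$ of $v_{i_j}/\beta$ contribute $O_\gamma(qr\log(1/r))$ to the sum below. Away from the diagonal the kernel is continuous. It follows that
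\begin{equation}\label{residues}
\max_j\sum_{k\ne j}\cG(v_{i_j},v_{i_k})\le q\sup_{v>0}\cG\rho(v)+o(q)\le(1-\gamma+o(1))\frac L2 .
\end{equation}

Now consider the Blaschke product
\[
\cB(z)=\prod_j\frac{z-z_{i_j}}{1-z_{i_j}z},
\]
and let $P$ be the even polynomial whose associated rational function is $h=\frac12(1/\cB-1/\cB(\infty))$. On $\T$, the function $2h$ is a unimodular function minus its mean. Hence $\int P^2dm_\circ=2\|h\|^2_{L^2(\T)}\le1$.

The nonzero coefficients of $P$ are the residues of $h$. Their absolute values are
\[
\tfrac12(1-z_{i_j}^2)\exp\sum_{k\ne j}\cG(v_{i_j},v_{i_k}),
\]
and there are $O_\gamma(L)$ of them. So~\eqref{residues} gives the bound on $\|P\|_\T$.

Finally, $\cB(-y)$ has constant sign on $[0,1]$, and
\[
-\log|\cB(-y)|=\sum_j2\artanh\Big(v_{i_j}\frac{1-y}{1+y}\Big).
\]
By~\eqref{choice}, this is at least $(1-C\gamma)\cE/2$ for $y\le1/s$ and large $N$. For $1/4\le\tau\le1/2$, formula~\eqref{keyhole} then gives
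\[
|P(e^{-2\tau/n})|\ge|F(\tau)|\ge cs^{-2}e^{(1-C\gamma)\cE/2}-2 .
\]
Since $\cE\ge cs$, enlarging $C$ completes the proof. $\blacksquare$

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

For $P(x)=\sum_i\alpha_ix^i\in\mathbb P_p$, put
\[
\pen(P)=\sum_{i\ge1}\sigma_i^2\alpha_i^2,\qquad Q(P)=\int P^2dm_X+\lambda N\pen(P).
\]
Write $P=b_0+B^\top(\x-\overline\x)$, where $\overline\x$ is the sample mean of the covariates. Then $Q(P)=Nb_0^2+B^\top R_\lambda^{-1}B$. Therefore
\begin{equation}\label{variational}
\Lambda=\sup_{Q(P)\le1}N\,\Var(P(\xi)),\qquad
\mathcal K(\xi):=\sup_{Q(P)\le1}P(\xi)^2=\frac1N+(\x-\overline\x)^\top R_\lambda(\x-\overline\x).
\end{equation}
In particular, $T\le\int\mathcal K(x)g(x)\,dx$.

\medskip
\noindent{\bf Step 1. Upper bounds.} Let $Q(P)\le1$. If $\lambda>0$, the Cauchy--Schwarz inequality gives
\[
\sum_{i\ge1}|\alpha_i|\le Cp\,(\lambda N)^{-1/2}\le Ce^{L/2}.
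\]
Since $|P(\xi_1)|\le1$, the coefficient $\alpha_0$ obeys a bound of the same form. Hence $\|P\|_\T\le Ce^{L/2}$.

Suppose for the moment that $\|P\|_\infty\le e^{3s}$. By Lemma~\ref{interior},
\begin{equation}\label{far}
\sup_\cF P^2+\int_\cF P^2dm_\circ+N\int_\cF P^2dx\lessapprox1 .
\end{equation}
Apply Lemma~\ref{exchange} to all $2K$ pairs, with the sample points as the $u_j$. Every grid point is a zero of $G$ or a clear point of $\cF$. Thus
\[
\int\widetilde P^2dm_\circ\lessapprox1,\qquad\|\widetilde P\|_\T\lessapprox e^{L/2}.
\]
Proposition~\ref{grid}(i) applies to $e^{-o(s)}\widetilde P$. It gives $|\widetilde P|\lessapprox e^{\cE/2}$ on the two regions
\[
\big\{\pm e^{-2\tau/n}:\ -\tfrac12\le{\rm Re}\,\tau\le3K,\ |{\rm Im}\,\tau|\le1\big\}.
\]
Their boundaries are clear, so $P=(\widetilde P+\Pi)/G$ obeys the same bound there. By the maximum principle it does so inside as well. The two regions cover $[-1,1]\setminus\cF$, and we conclude that
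\begin{equation}\label{sup}
\|P\|_\infty\lessapprox e^{\cE/2}.
\end{equation}

The temporary assumption is automatic for large $N$. Otherwise a multiple of $P$ would have $Q\le1$ and supremum norm exactly $e^{3s}$, contradicting~\eqref{sup}. So~\eqref{far} and~\eqref{sup} hold whenever $Q(P)\le1$. As $N\delta_0\lessapprox1$, they imply $\Lambda\lessapprox e^\cE$.

To bound $T$, let $\delta=1-|x|$ and let $P\in\mathbb P_p$ satisfy $\|P\|_\T\le Ce^L$. Consider the Taylor polynomial of $P$ at $x$ of degree $\lceil5d\rceil$. It equals $P$ if $d=p$. If $d=L$, it differs from $P$ on $[x-\delta/2,x+\delta/2]$ by at most $Ce^L2^{-5L}\le C/N$. Applying~\eqref{christoffel} at the center of this interval gives
\begin{equation}\label{local}
P(x)^2\le Cd\,\Big(\frac1\delta\int_{x-\delta/2}^{x+\delta/2}P^2+\frac1{N^2}\Big).
\end{equation}
With~\eqref{far}, this shows that $\mathcal K(x)\lessapprox d/(N\delta)$ for $\delta\ge\delta_0$. For $\delta<\delta_0$ we have $\mathcal K(x)\lessapprox e^\cE$ by~\eqref{sup}. Integration yields
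\begin{equation}\label{upperT}
NV\le NT\lessapprox d+e^\cE\lessapprox e^\cM .
\end{equation}

\medskip
\noindent{\bf Step 2. The lower bound on $\Lambda$.} Suppose that $\cE\ge cs$. Fix a small $\gamma>0$ and take $P$ from Proposition~\ref{grid}(ii). Part (i) of that proposition gives $|P(x)|\lessapprox p\,e^{\cE/2}$ for $1/(2p^2)\le|x|\le1$. Markov's inequality extends this bound to $[-1,1]$, so $\|P\|_\infty\le e^{3s}$. Lemma~\ref{interior} now gives $\int_\cF P^2dm_X\lessapprox1$.

Apply Lemma~\ref{exchange} to the $K$ pairs at the right endpoint, with $u_j=x_j$. This is allowed because $|P(x_j)|\le x_j^{-1/2}\le2$. The resulting polynomial satisfies
\[
\int_{[0,1]}\widetilde P^2dm_X\lessapprox1,\qquad \sup_{[-1,0]}|\widetilde P|\lessapprox e^{3s},\qquad\|\widetilde P\|_\T\lessapprox e^{(1-\gamma/2)L/2}.
\]
Let $S$ be the set of clear points $e^{-2\tau/n}$ with $1/4\le\tau\le1/2$. The real points that are not clear have total length $O(Ks^{-3}/N)$, so $S$ has length at least $c/N$. On $S$ we have $|\widetilde P|\ge e^{(1-C\gamma)\cE/2}$.

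It remains to suppress the left endpoint and to reduce the penalty. Put $k=\lfloor\gamma p/4\rfloor$ and
\[
P_1=\chi\widetilde P,\qquad\chi(x)=\Big(\frac{1+x}2\Big)^{\lceil6s\rceil}\,\frac1k\sum_{j=k}^{2k-1}x^j .
\]
Since $s=O(pd/N)=o(p)$, we have $P_1\in\mathbb P_p$. The multiplier satisfies $|\chi|\le1$ on $[0,1]$, $|\chi|\le e^{-4s}$ on $[-1,0]$, and $\chi\ge c$ on $S$. Hence $|P_1|\lessapprox e^{-s}$ on $[-1,0]$, and
\[
\int P_1^2\,dm_X\lessapprox1,\qquad N\,\Var(P_1(\xi))\ge e^{(1-C\gamma)\cE}.
\]
The second bound follows by comparing the values of $P_1$ on $S$ and on $[-1,0]$.

The polynomial $P_1$ has no terms of degree below $k$, and $\|\chi\|^2_{L^2(\T)}\le1/k$. Using $\sigma_i^2\le C/i$ and Parseval's identity, we obtain for $\lambda>0$ that
\[
\lambda N\pen(P_1)\le\frac{C\lambda N}{k^2}\|\widetilde P\|_\T^2\lessapprox\frac{N^2}{p^2}\,e^{-\gamma L/2}\lessapprox1 .
\]
The last step uses $N/p\le Cd/s\le CL$. Thus $Q(P_1)\lessapprox1$. Since $\gamma$ is arbitrary, \eqref{variational} gives
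\begin{equation}\label{lowerLambda}
NT\ge\Lambda\ge e^{\cE-o_{\rm P}(s)}\qquad\text{if }\cE\ge cs .
\end{equation}
For $\lambda\le1$, the choice $P(x)=x$ shows that $\Lambda\ge c$ with probability tending to one. This covers subsequences on which $\cE=o(s)$. Together with Step 1, it proves~\eqref{mainLambda}.

\medskip
\noindent{\bf Step 3. The lower bound on $T$.} Suppose that $d\ge\log^2N$. Bernstein's inequality and~\eqref{christoffel}, applied to $P-\E[P(\xi)]$, give $\pen(P)\le C^k\,\Var(P(\xi))$ on $\mathbb P_k$. Take $k=\lfloor cd\rfloor$ with $c$ small enough that $\lambda C^k=Ne^{-L}C^k\le1$.

On $\mathbb P_k$ modulo constants, choose a basis that is orthonormal for the variance. Let $W$ be the matrix, in this basis, of the sample variance plus $\lambda\pen$. Then $\E[\tr(W)]\le2k$. By eigenvalue interlacing and the Cauchy--Schwarz inequality,
\[
NT\ge\tr(W^{-1})\ge\frac{k^2}{\tr(W)}\ge\frac{d}{O_{\rm P}(1)} .
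\]
Combining this with~\eqref{lowerLambda}, we obtain
\begin{equation}\label{lowerT}
NT\ge e^{\cM-o_{\rm P}(s)}\qquad\text{if }\cM\ge cs .
\end{equation}

\medskip
\noindent{\bf Step 4. From $T$ to $V$.} Now let $\lambda\le1$. The upper bound in~\eqref{mainV} is~\eqref{upperT}. The lower bound is trivial on subsequences where $\cM=o(s)$, so assume that $\cM\ge cs$. If $\lambda=0$, then $V=T$ and~\eqref{lowerT} applies.

If $\lambda>0$, observe that $V(\lambda)$ is the derivative of $\lambda T(\lambda)$. Since $V$ is nonnegative and nonincreasing,
\begin{equation}\label{slope}
V(\lambda)\ge T(\lambda')-\frac{\lambda}{\lambda'}\,T(\lambda)\qquad(\lambda'>\lambda).
\end{equation}
Take $\lambda'=\lambda e^{\gamma s}$ with $\gamma>0$ small and fixed, and mark the quantities associated with $\lambda'$ by a prime. Because $s=O(L)$, we have $L'\ge3L/4$. So $\lambda'\le\sqrt N$, $d'\asymp d$, and $s'\asymp s$. The Lipschitz bound on $\Theta$ gives
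\[
\cM'\ge\cM-a\gamma s-O(1),\qquad a:=\sup_N\frac2\pi\gd(p/n)<1 .
\]
By~\eqref{lowerT} at $\lambda'$, the first term on the right of~\eqref{slope} is at least $N^{-1}e^{\cM-a\gamma s-o_{\rm P}(s)}$. By~\eqref{upperT}, the second is at most $N^{-1}e^{\cM-\gamma s+o_{\rm P}(s)}$. The first term dominates because $a<1$. As $\gamma$ is arbitrary, \eqref{mainV} follows. $\blacksquare$

\subsection{Proof of Theorem \ref{total}}

The lower bound in~\eqref{sandwich} is immediate from~\eqref{mse}. Let $J(B)$ be the sample variance of $f(\xi)-B^\top\x$, normalized by $N$, plus $\lambda\|B\|^2$. This quadratic function is minimized at $\overline B_\lambda$, and $\E[J(B_\lambda)]\le\mathcal A$. With $\Delta=B_\lambda-\overline B_\lambda$, we have
\[
\Delta^\top\Sigma_\x\Delta\le\Lambda\,\Delta^\top(NR_\lambda)^{-1}\Delta=\Lambda\big(J(B_\lambda)-J(\overline B_\lambda)\big)=\Lambda\,O_{\rm P}(\mathcal A).
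\]
The middle term of~\eqref{mse} is at most $2\mathcal A+2\Delta^\top\Sigma_\x\Delta$, which proves~\eqref{sandwich}.

Since $\mathcal A\le\E[f(\xi)^2]$, either additional hypothesis implies $N\mathcal A\le e^{o(s)}$. Then~\eqref{totalexp} follows from Theorem~\ref{main}. $\blacksquare$

\subsection{Proof of Corollaries \ref{threshold} and \ref{ols} and of Remark \ref{dimension}}\label{last}

\noindent{\bf Corollary \ref{threshold}.} In case (i) we have $d^2\le pd=O(N\log N)$. So {\bf (A2)} holds, and~\eqref{mainV} gives $V\to0$.

In case (ii), \eqref{mainV} applies directly along the indices with $d\le N^{3/4}$. Along the others, increase $\lambda$ until $L=N^{3/4}$. This does not increase $V$. Afterwards {\bf (A2)} holds and $\cE\ge c\sqrt N$, so again $V\to\infty$. $\blacksquare$

\medskip
\noindent{\bf Corollary \ref{ols}.} In case (ii) we have $\log p\le(1+o(1))p^2/n$, and~\eqref{mainV} gives the claim.

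For (i), put $\boldsymbol\psi=\Sigma_\x^{-1/2}\x$ and let $W$ be its sample covariance matrix. Then $NV=\tr(W^{-1})$ and $\Lambda=\|W^{-1}\|_{\rm op}$. By~\eqref{christoffel},
\[
\|\boldsymbol\psi\|^2\le C\min\{p^2,\ p(1-\xi^2)^{-1/2}\},\qquad\text{so}\qquad\E[\|\boldsymbol\psi\|^4]\le Cp^2\log N .
\]
The sample mean of $\boldsymbol\psi$ has expected squared norm $p/N$. Hence $\|W-\mathbb I_p\|_{\rm Frob}^2=O_{\rm P}(p^2\log N/N)$. Applying the identity $1/u=1-(u-1)+(u-1)^2/u$ to the eigenvalues of $W$ gives
\[
\Big|\frac{NV}p-1\Big|=O_{\rm P}\bigg(\sqrt{\frac{p\log N}N}+\Lambda\,\frac{p\log N}N\bigg).
\]
Here $p=O(\sqrt{N\log N})$. By~\eqref{mainLambda}, there is $\gamma>0$ such that $\Lambda\le N^{1/2-\gamma}$ with probability tending to one. The right side therefore tends to zero in probability. $\blacksquare$

\medskip
\noindent{\bf Remark \ref{dimension}.} Suppose that $P\in\mathbb P_p$ and $\E[P(\xi)^2]+\lambda\pen(P)\le1$. As in Step 1, $\|P\|_\T\le Cp/\sqrt\lambda\le Ce^L$ when $0<\lambda\le1$. Then~\eqref{local} and~\eqref{christoffel} give
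\[
P(x)^2\le C\min\Big\{p^2,\frac d{1-|x|}\Big\}.
\]
The supremum of $P(\xi)^2$ over such polynomials is $1+\x^\top(\Sigma_\x+\lambda\mathbb I_p)^{-1}\x$. Taking expectations gives the bound $Cd\log N$ on the effective dimension.

The statement about the endpoints follows from the bound $\mathcal K(x)\lessapprox d/(N(1-|x|))$ of Step 1, valid for $1-|x|\ge\delta_0$. Indeed, $\delta_0\le(\log N)^2/N$ for large $N$ when $\cE=O(\log N)$. $\blacksquare$

\end{document}
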